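# A Short Proof of Logarithmic Regret for Second-Order Link Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-Order Link Adaptation (SOLA) chooses transmission rates greedily and learns a linear channel model from ACK/NACK bits by Online Newton Step. For known log-concave noise and adversarial contexts, its expected throughput regret is $\mathcal O(d\log(1+T/d))$. We give a self-contained proof of this theorem in about one page, for the same algorithm and under the same assumptions. The main observation is that log-throughput is jointly concave in the rate and the channel mean. One tangent plane then bounds the loss of the greedy rate, with no analysis of the optimal-rate map and no boundary cases. A direct expansion of the estimation error finishes the proof without exp-concavity or likelihood regret. The argument also allows more step sizes and gives a smaller constant.

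## 1 Introduction

A transmitter that picks too low a rate wastes capacity, and one that picks too high a rate loses the block. In either case it sees only one bit of feedback. The SOLA paper (Anonymous, 2027) models the capacity as a linear function of a context plus noise with a known distribution. Its main result, Theorem 2 there, is that greedy rates combined with Online Newton Step (ONS) have logarithmic regret. Most of the work in that proof goes into two intermediate objects.

**The optimal-rate map.** To show that a prediction error $\Delta$ costs $\mathcal O(\Delta^2)$ throughput, the proof characterizes the optimal rate by a hazard-rate equation. It shows that this rate is monotone and one-Lipschitz in the channel mean. It then integrates the throughput derivative, separately for overestimates and underestimates. Each stage must allow for an optimum at the largest available rate.

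**The likelihood regret.** To bound the prediction errors, the proof establishes exp-concavity of the losses and derives a quadratic lower bound on them. It uses this to bound the likelihood regret, and converts that regret back to prediction error through a population loss.

**This paper.** Neither object is needed. We take logarithms and treat throughput as a function of the rate and the mean together. This function is concave, so it lies below its tangent plane at the greedy rate and the predicted mean. Greediness says that the plane does not rise in any feasible rate direction. The plane therefore bounds all competing rates at once, and we never have to locate the best one. For estimation, we expand the squared distance to the true parameter and take expectations. The squared prediction error appears directly as a negative drift.

**Summary of Contributions.**

1. **Throughput reduction.** One chain of two inequalities replaces the analysis of the optimal-rate map (Lemma 2).
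2. **Regret guarantee.** With a standard Lyapunov calculation, this proves the full SOLA theorem for a wider range of step sizes (Theorem 1).
3. **Optional refinement.** A second tangent argument removes a distribution-dependent factor from the bound (Proposition 4). The main proof does not use it.

## 2 Related Works

**Contextual dynamic pricing.** If rate is read as price, the model is that of Javanmard & Nazerzadeh (2019) and Javanmard (2017). The closest predecessor of the SOLA theorem is due to Xu & Wang (2021). Their ONSP algorithm uses the same update and has $\mathcal O(d\log T)$ regret for adversarial features and uncapped prices. Goyal & Perivier (2021) independently obtained this rate for logistic noise with a Hessian-based update.

The usual reduction in this literature proves that the optimal price is one-Lipschitz in the mean, then expands revenue around an interior optimum. Xu and Wang combine it with exp-concavity and the ONS regret bound. The SOLA proof has the same structure and also handles a capped rate. We keep the squared prediction error as the link between decisions and estimation, but reach it by shorter routes from both sides.

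**Online Newton Step and recursive identification.** The estimation half of our proof adapts known ideas. The projection and determinant calculation is from Hazan et al. (2007). It needs no convexity of the losses, a fact used by Wintenberger (2021). Treating the weighted error as a stochastic Lyapunov function is classical for least squares (Lai & Wei, 1982). Zhang, Zhao & Guo (2021) do so for binary threshold observations, with a different update, and obtain almost-sure asymptotic bounds. The moment comparison at the end of Appendix D is a Bernstein condition in the sense of van Erven & Koolen (2016).

**Concave value functions.** Lemma 2 is a quantitative form of the envelope argument of Benveniste & Scheinkman (1979), in which a concave value function is touched from below by the payoff of a fixed action. We are not aware of an earlier use of this argument on log-throughput or log-revenue to bound regret.

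## 3 Problem Formulation

**Problem setting.** We use the model of the SOLA paper. In slot $t$, the scheduler sees $x_t\in\mathbb R^d$, picks $\rho_t\in\mathcal R=[0,\rho_{\max}]$, and observes

$$a_t=\mathbb I\{\rho_t\le \mu_t+N_t\},\qquad \mu_t=x_t^\top\theta^*.$$

The parameter $\theta^*$ is fixed and unknown. The $N_t$ are i.i.d. with known CDF $F$, density $f$, and survival function $S=1-F$. Contexts may be adaptive but are non-anticipating: $N_t$ is independent of the past together with $x_t$. We write $\mathbb E_t$ for expectation given the past and $x_t$. We take $\rho_{\max}>0$, since otherwise there is no regret.

For constants $R_x$ and $R_\theta$, put

$$I=[-R_xR_\theta,\;R_xR_\theta],\qquad \Omega=[-R_xR_\theta-\rho_{\max},\;R_xR_\theta+\rho_{\max}].$$

**Assumption 1** (Noise)**.** $F\in C^2(\mathbb R)$, $f>0$ on $\Omega$, and

$$\kappa_c:=\inf_\Omega\min\{-(\log F)'',\,-(\log S)''\}>0,\qquad \nu_e:=\sup_\Omega\max\{(f/F)^2,\,(f/S)^2\}<\infty.$$

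**Assumption 2** (Boundedness)**.** $\|x_t\|_2\le R_x$, and $\theta^*$ belongs to a known closed convex set $\mathcal H\subseteq\{\theta:\|\theta\|_2\le R_\theta\}$.

Thus $x_t^\top\theta\in I$ for all $\theta\in\mathcal H$, and $\rho-\mu\in\Omega$ for all $(\rho,\mu)\in\mathcal R\times I$. On $\Omega$ we have $0<F<1$, so $H_1:=\max_\Omega\{-(\log S)''\}$ is finite by continuity. Let $D_\theta\le 2R_\theta$ be the diameter of $\mathcal H$.

**Regret formulation.** The expected throughput and the regret are

$$\Gamma(\rho,\mu)=\rho\,S(\rho-\mu),\qquad \mathrm{Reg}_T=\sum_{t=1}^T\Big[\max_{\rho\in\mathcal R}\Gamma(\rho,\mu_t)-\Gamma(\rho_t,\mu_t)\Big].$$

## 4 Algorithm: Second-Order Link Adaptation (SOLA)

We analyze Algorithm 1 of the SOLA paper without modification. It starts from $\theta_1\in\mathcal H$ and $A_0=\lambda_0I_d$, where $\lambda_0>0$.

**Rate selection.** Set $\widehat\mu_t=x_t^\top\theta_t$ and choose $\rho_t\in\arg\max_{\rho\in\mathcal R}\Gamma(\rho,\widehat\mu_t)$.

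**Likelihood loss.** After observing $a_t$, set $g_t=\nabla\ell_t(\theta_t)$, where

$$\ell_t(\theta)=-a_t\log S(\rho_t-x_t^\top\theta)-(1-a_t)\log F(\rho_t-x_t^\top\theta).$$

**Second-order update.** With step size $\eta$, set

$$A_t=A_{t-1}+g_tg_t^\top,\qquad \theta_{t+1}=\Pi_{\mathcal H}^{A_t}\big(\theta_t-\eta A_t^{-1}g_t\big).$$

Here $\Pi^A_{\mathcal H}$ is the projection onto $\mathcal H$ in the norm $\|v\|_A=(v^\top Av)^{1/2}$.

## 5 Theoretical Analysis

**Theorem 1** (Stationary regret of SOLA)**.** *Let Assumptions 1 and 2 hold, and let $\eta>\nu_e/(2\kappa_c)$. For every non-anticipating context sequence and every $T$,*

$$\mathbb E[\mathrm{Reg}_T]\le K B_T, \tag{1}$$

*where*

$$K=\frac{\rho_{\max}H_1}{2(2\eta\kappa_c-\nu_e)},\qquad B_T=\lambda_0D_\theta^2+\eta^2d\log\Big(1+\frac{T\nu_eR_x^2}{d\lambda_0}\Big).$$

*In particular, with $C_0=4K\lambda_0R_\theta^2$ and $C_1=K\eta^2\max\{1,\nu_eR_x^2/\lambda_0\}$,*

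$$\mathbb E[\mathrm{Reg}_T]\le C_0+C_1\,d\log(1+T/d). \tag{2}$$

The SOLA theorem asserts a bound of the form (2) when

$$\eta\ge 1/\beta=\max\{2\nu_e/\kappa_c,\;8D_\theta R_x\sqrt{\nu_e}\}.$$

Theorem 1 covers all these step sizes. For them, $K\le\rho_{\max}H_1/(3\eta\kappa_c)$, so (1) is at most $2/9$ of the explicit bound in equation (39) of that paper. In the degenerate case $D_\theta R_x=0$, we have $\widehat\mu_t=\mu_t$ and the regret is zero for any step size.

The proof uses two lemmas. The first bounds the cost of acting on a wrong mean.

**Lemma 2** (Tangent-plane bound)**.** *Let $\mu,\widehat\mu\in I$, and let $\widehat\rho$ maximize $\Gamma(\cdot,\widehat\mu)$ over $\mathcal R$. For every $\rho\in\mathcal R$,*

$$\Gamma(\rho,\mu)-\Gamma(\widehat\rho,\mu)\le\tfrac12\rho_{\max}H_1(\widehat\mu-\mu)^2.$$

The second says that, on average, the gradient points away from the true parameter. Define

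$$\Delta_t=\widehat\mu_t-\mu_t,\qquad z_t=g_t^\top(\theta_t-\theta^*).$$

**Lemma 3** (Gradient drift)**.** *In every slot,*

$$\|g_t\|_2^2\le\nu_eR_x^2,\qquad z_t^2\le\nu_e\Delta_t^2,\qquad \mathbb E_t[z_t]\ge\kappa_c\Delta_t^2.$$

Expanding the update gives $\sum_t(2\eta z_t-z_t^2)\le B_T$ on every sample path. Lemma 3 turns this into a bound on $\sum_t\mathbb E[\Delta_t^2]$, and Lemma 2 turns that into (1). Appendices A–C contain the complete proof.

**A refinement of the constant.** Throughput loss can also be compared with $z_t$ directly, with a coefficient that does not involve any curvature constant.

**Proposition 4** (Direct comparison)**.** *Under the hypotheses of Theorem 1, the regret in slot $t$ is at most $\rho_t\,\mathbb E_t[z_t]$. Consequently, (1) also holds with $K=\rho_{\max}\kappa_c/(2\eta\kappa_c-\nu_e)$.*

This replaces $H_1/2$ by $\kappa_c$, which can be exponentially smaller. For logistic noise of scale $\sigma$ and $\Omega=[-W,W]$, the ratio $H_1/\kappa_c$ equals $\cosh^2(W/(2\sigma))$. The proof is in Appendix D.

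## 6 Discussions

The rate cap causes no extra work because greediness enters only through a first-order inequality, which holds at an endpoint just as it does in the interior. The step-size condition no longer involves the diameter of $\mathcal H$. That dependence came from the quadratic lower bound for general exp-concave functions, which we do not use.

**Limitations and Extensions.** The logarithmic rate is not new, and our contribution is its proof. The bounds still depend on $\nu_e/\kappa_c$ through the step size. As in the original theorem, discounting, parameter drift, finite rate tables, and a misspecified $F$ are not covered.

## References

Anonymous. SOLA: Second-order link adaptation from ACK/NACK feedback. Submission to ICLR, 2027.

L. M. Benveniste and J. A. Scheinkman. On the differentiability of the value function in dynamic models of economics. *Econometrica*, 47(3):727–732, 1979.

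V. Goyal and N. Perivier. Dynamic pricing and assortment under a contextual MNL demand. arXiv:2110.10018, 2021.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

A. Javanmard. Perishability of data: Dynamic pricing under varying-coefficient models. arXiv:1701.03537, 2017.

A. Javanmard and H. Nazerzadeh. Dynamic pricing in high-dimensions. *Journal of Machine Learning Research*, 20(1):315–363, 2019.

T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10(1):154–166, 1982.

T. van Erven and W. M. Koolen. MetaGrad: Multiple learning rates in online learning. *Advances in Neural Information Processing Systems*, 29, 2016.

O. Wintenberger. Stochastic online convex optimization. Application to probabilistic time series forecasting. arXiv:2102.00729, 2021.

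J. Xu and Y.-X. Wang. Logarithmic regret in feature-based dynamic pricing. *Advances in Neural Information Processing Systems*, 34, 2021. arXiv:2102.10221.

L. Zhang, Y. Zhao, and L. Guo. Identification and adaptation with binary-valued observations under non-persistent excitation condition. arXiv:2107.03588, 2021.

## Appendix: Proofs

We repeatedly use the elementary inequality

$$1-v/u\le\log(u/v),\qquad u,v>0. \tag{3}$$

### A Proof of the Tangent-Plane Bound (Lemma 2)

Throughput is zero at rate zero and positive at every other rate. Hence $\widehat\rho>0$, and we may assume $\rho>0$. Since $\log S$ is concave on $\Omega$, the function

$$\phi(\rho,\mu):=\log\Gamma(\rho,\mu)=\log\rho+\log S(\rho-\mu)$$

is jointly concave on $(0,\rho_{\max}]\times I$. Let $\phi_\rho$ and $\phi_\mu$ be its partial derivatives at $(\widehat\rho,\widehat\mu)$. Moving from the maximizer $\widehat\rho$ toward $\rho$ cannot increase $\phi(\cdot,\widehat\mu)$, so $(\rho-\widehat\rho)\,\phi_\rho\le0$. Therefore

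$$\phi(\rho,\mu)\;\le\;\phi(\widehat\rho,\widehat\mu)+(\mu-\widehat\mu)\,\phi_\mu\;\le\;\phi(\widehat\rho,\mu)+\tfrac12H_1(\mu-\widehat\mu)^2.$$

The first inequality is the tangent-plane bound with its nonpositive rate term dropped. The second is Taylor's theorem for $\phi(\widehat\rho,\cdot)$, whose second derivative is at least $-H_1$. By (3),

$$1-\frac{\Gamma(\widehat\rho,\mu)}{\Gamma(\rho,\mu)}\le\tfrac12H_1(\mu-\widehat\mu)^2.$$

Multiply by $\Gamma(\rho,\mu)$ and use $\Gamma(\rho,\mu)\le\rho_{\max}$. □

### B Proof of the Gradient Drift Bound (Lemma 3)

Differentiating $\ell_t$ gives $g_t=s_t(\widehat\mu_t)\,x_t$, and hence $z_t=s_t(\widehat\mu_t)\Delta_t$, where

$$s_t(m)=-a_t\frac{f(\rho_t-m)}{S(\rho_t-m)}+(1-a_t)\frac{f(\rho_t-m)}{F(\rho_t-m)}.$$

For either value of $a_t$, Assumption 1 gives $s_t^2\le\nu_e$ and $s_t'\ge\kappa_c$ on $I$. The first bound proves the first two claims. The second, by the mean value theorem, gives

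$$z_t\ge s_t(\mu_t)\Delta_t+\kappa_c\Delta_t^2.$$

Given the past and $x_t$, both $\rho_t$ and $\Delta_t$ are fixed, and $\mathbb E_t[a_t]=S(\rho_t-\mu_t)$. Thus $\mathbb E_t[s_t(\mu_t)]=-f(\rho_t-\mu_t)+f(\rho_t-\mu_t)=0$, which proves the third claim. □

### C Proof of the Main Regret Theorem (Theorem 1)

**Step 1: expand the update.** Let $V_t=\|\theta_{t+1}-\theta^*\|_{A_t}^2$, so that $V_0\le\lambda_0D_\theta^2$ and $V_T\ge0$. Projection onto $\mathcal H$ does not increase the distance to $\theta^*\in\mathcal H$. Using $A_t=A_{t-1}+g_tg_t^\top$, we get

$$V_t\le\|\theta_t-\theta^*-\eta A_t^{-1}g_t\|_{A_t}^2=V_{t-1}+z_t^2-2\eta z_t+\eta^2g_t^\top A_t^{-1}g_t. \tag{4}$$

Since $\det A_{t-1}=\det(A_t-g_tg_t^\top)=(1-g_t^\top A_t^{-1}g_t)\det A_t$, inequality (3) gives

$$\sum_{t=1}^Tg_t^\top A_t^{-1}g_t=\sum_{t=1}^T\Big(1-\frac{\det A_{t-1}}{\det A_t}\Big)\le\log\frac{\det A_T}{\det A_0}\le d\log\Big(1+\frac{T\nu_eR_x^2}{d\lambda_0}\Big).$$

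The last step is the AM–GM inequality for the eigenvalues of $A_T$, whose sum is at most $d\lambda_0+T\nu_eR_x^2$ by Lemma 3. Summing (4) yields

$$\sum_{t=1}^T(2\eta z_t-z_t^2)\le B_T. \tag{5}$$

**Step 2: take expectations.** All terms in (5) are bounded. By Lemma 3,

$$(2\eta\kappa_c-\nu_e)\sum_{t=1}^T\mathbb E[\Delta_t^2]\le B_T.$$

Lemma 2 gives $\mathrm{Reg}_T\le\frac12\rho_{\max}H_1\sum_t\Delta_t^2$, and (1) follows. Finally, (2) follows from $D_\theta\le2R_\theta$ and Bernoulli's inequality in the form $\log(1+by)\le\max\{1,b\}\log(1+y)$ for $b,y\ge0$. □

### D Proof of the Optional Refinement (Proposition 4)

Fix a slot and drop the index $t$. Let $\rho>0$ be the chosen rate, and let $r>0$ maximize $\Gamma(\cdot,\mu)$. Put

$$h=f/S,\qquad k=f/F,\qquad w=\rho-\widehat\mu,\qquad p=S(\rho-\mu),\qquad p^*=S(r-\mu).$$

The regret in this slot is $rp^*-\rho p$. By Appendix B, $\mathbb E_t[z]=\big((1-p)k(w)-p\,h(w)\big)\Delta$.

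Suppose means $\mu_1<\mu_2$ had optimal rates $r_1>r_2$. First-order optimality would give

$$h(r_1-\mu_1)\le1/r_1<1/r_2\le h(r_2-\mu_2),$$

which is impossible because $h$ is increasing. Hence $(\rho-r)\Delta\ge0$, and so $p^*\Delta\ge p\Delta$.

For $G\in\{S,F\}$ and $v\in\Omega$, inequality (3) and the concavity of $\log G$ give

$$\frac{G(w)}{G(v)}\ge1-\log\frac{G(v)}{G(w)}\ge1-(\log G)'(w)\,(v-w).$$

Apply this to $S$ at $v=r-\mu$ and to $F$ at $v=\rho-\mu$. Greediness gives $h(w)(r-\rho)\ge(r-\rho)/\rho$, so

$$S(w)\ge p^*\big(1+h(w)(r-\rho+\Delta)\big)\ge p^*r/\rho+p\,h(w)\Delta,$$

$$F(w)\ge(1-p)\big(1-k(w)\Delta\big).$$

The left sides add to one. Adding the inequalities and multiplying by $\rho$ gives $rp^*-\rho p\le\rho\,\mathbb E_t[z]$, which is the first claim.

By Lemma 3, $\mathbb E_t[z_t]\ge0$ and $\mathbb E[z_t^2]\le(\nu_e/\kappa_c)\,\mathbb E[z_t]$. Taking expectations in (5) therefore gives

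$$\mathbb E[\mathrm{Reg}_T]\le\rho_{\max}\sum_{t=1}^T\mathbb E[z_t]\le\frac{\rho_{\max}\kappa_c}{2\eta\kappa_c-\nu_e}\,B_T.\qquad\square$$
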